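# The Value of Lookahead in Push and Pull-Based Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study caching of dynamic content when the party that refreshes the cache sees its own events ahead of time. Under push, the database knows the updates of the next $w$ time units. Under pull, the cache knows the requests of the next $w$ time units. A genie knows both. With unlimited lookahead, push is strictly better than pull exactly when requests are more frequent than updates, whatever the costs. We then find the value of lookahead, with its leading constant, as the ratio $K$ of fetching cost to aging cost grows. The saving over periodic refreshing stays bounded without lookahead, but is of order $K^{1/6}\ln K$ with unlimited lookahead. Although the cache is refreshed every $\Theta(K^{1/2})$ time units, collecting this saving takes a window of $K^{2/3-o(1)}$. The leading constant comes from the problem of minimizing curves in a Brownian potential. The same analysis gives second-order asymptotics for lot sizing with i.i.d. demand and for offline TCP acknowledgment with Poisson arrivals.

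## I. Introduction

Content that changes at its source must be refreshed at the edge, and each refresh trades traffic against staleness. Often one side knows something about the future. A publisher may schedule its revisions, and an edge server may hold playlists or reservations. This paper asks how much such knowledge is worth, how far ahead it must reach, and on which side it is more useful.

Abolhassani, Tadrous, Eryilmaz and Yüksel [1], building on [2], solved the problem without lookahead. They found the optimal push policy, the optimal pull policy, and the optimal policy of a genie that sees both streams as they happen. They located the crossover between push and pull at a request-to-update ratio between 1 and 2. Timing updates around queries has also been studied for the age-of-information metric [3].

With full lookahead, each paradigm becomes an instance of Wagner–Whitin lot sizing [4], and push is the offline TCP acknowledgment problem [5]. For Poisson arrivals, Mari et al. [6] bound the offline cost up to constant factors. Lu, Ren and Liu [7] express it exactly through clusters of arrivals and compare it with the best causal cost. Lookahead has also been studied for batching [8], and by Ernst, Rogers and Zhou [9] for a single stopping decision, which is close in spirit to our shortest windows. We know of no earlier determination of the order of the gap between causal and offline costs as the fixed cost grows, or of its dependence on the window.

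Our main tool is a theorem of Otto, Palmieri and Wagner [10] on curves in a Brownian potential, later sharpened in [11]. Cheng et al. [12] connected that model to min-max matching, using a Gaussian coupling as we do. What is new here is the reduction of refresh scheduling to that model, including a converse for every policy with a given window. The contributions and organization are as follows.

- In Section II, we add lookahead to the model of [1].
- In Section III, we show that full lookahead puts the push–pull crossover exactly at equal rates.
- In Section IV, we determine the value of a window in three regimes, with matching leading constants in the upper and lower bounds.
- In Section V, we compare push and pull with the genie. For long windows, their savings combine by a $3/2$-power law. Section VI concludes.

## II. System Model

Without a buffer constraint the items decouple, so we treat a single item.

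**Demand and Generation Dynamics:** Updates and requests form independent Poisson processes with rates $\lambda>0$ and $\mu>0$. In the notation of [1], $\lambda=\lambda_n$ and $\mu=\beta p_n$. The cache is fresh at time 0.

**Fetching and Aging Costs:** A fetch costs $c_f$. A request costs $c_a$ times the number of updates that the cached copy has missed. We measure costs in units of $c_a$ and put $K=c_f/c_a$. A set $F$ of fetch times then costs, up to time $H$,
$$
J_H=K\,|F\cap(0,H]|+\#\{(u,r):u<r\le H,\ F\cap[u,r]=\emptyset\},\tag{1}
$$
where $u$ ranges over update times and $r$ over request times.

**Lookahead:** A push policy observes the updates, a pull policy observes the requests, and a genie policy observes both. A policy has lookahead $w\in[0,\infty]$ if $F\cap[0,t]$ is determined by its observations on $[0,t+w]$ and by independent randomization.

**Problem Statement:** For each paradigm $\pi$, let $C^\pi(w)$ be the infimum of $\limsup_H \mathbb E J_H/H$ over policies with lookahead $w$. The best periodic policy has period $T$ and cost $C_0$, where
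$$
T=\sqrt{2K/(\lambda\mu)},\qquad C_0=\sqrt{2\lambda\mu K}.
$$
We study the saving $\Gamma^\pi(w)=C_0-C^\pi(w)$. Expanding the optimal costs of [1, Theorems 1 and 2, Proposition 2] as $K\to\infty$ gives
$$
\Gamma^{\rm push}(0)\to\frac\mu2,\qquad \Gamma^{\rm pull}(0)\to\lambda,\qquad \Gamma^{\rm genie}(0)\to\lambda+\frac\mu2 .\tag{2}
$$

## III. Push and Pull with Full Lookahead

We begin with an exact comparison.

**Theorem 1.** *For all $K,\lambda,\mu>0$, the cost $C^{\rm push}(\infty)$ at rates $(\lambda,\mu)$ equals the cost $C^{\rm pull}(\infty)$ at rates $(\mu,\lambda)$. At rates $(\lambda,\mu)$, the difference $C^{\rm push}(\infty)-C^{\rm pull}(\infty)$ has the sign of $\lambda-\mu$.*

**Proof.** Time reversal gives the identity, and adding dummy updates gives the comparison. See Appendix A. ∎

Thus the bias toward pull found in [1] comes from causality. It disappears, along with the dependence of the crossover on $K$, once each side knows its whole stream.

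## IV. The Value of a Lookahead Window

Two constants enter the result. Let $B_0,B_1,\dots$ be independent two-sided standard Brownian motions. The first constant, evaluated in [13], is
$$
\chi=\mathbb E\max_{x\in\mathbb R}\big(B_0(x)-x^2/2\big)=0.99619\ldots
$$
For the second, take $h\in\mathbb R^{n+1}$ with $h_0=h_n=0$ and put
$$
\mathcal D(h)=\frac12\sum_{i=1}^n(h_i-h_{i-1})^2,\qquad 
\mathcal M_n=\max_h\Big[\sum_{i=1}^{n-1}B_i(h_i)-\mathcal D(h)\Big].
$$
By [10, Lemma 1 and Theorem 2], a maximizer $h^*$ exists almost surely, and there is a constant $\alpha\in(0,\infty)$ such that, as $n\to\infty$ through powers of two,
$$
\frac{\mathcal M_n}{n\ln n}\to\alpha,\qquad \frac{\mathcal D(h^*)}{n\ln n}\to\frac\alpha3\qquad\text{in }L^1.\tag{3}
$$

We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$.

**Theorem 2.** *Fix $\lambda,\mu$ and let $K\to\infty$. Put $\nu=\mu$ for push, $\nu=\lambda$ for pull, and $\nu=\lambda+\mu$ for the genie.*

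*(i) If $w=K^\theta$ with $0<\theta<1/3$, then*
$$\Gamma^\pi(w)\sim\sqrt{\tfrac12(1-3\theta)\,\lambda\mu\nu\,w\ln K}.$$

*(ii) If $K^{1/3}\ll w\ll T$, then*
$$\Gamma^\pi(w)\sim\chi\,\nu^{2/3}C_0^{1/3}.$$

*(iii) If $T\ll w\le\infty$, then*
$$\Gamma^\pi(w)\sim\alpha\,\nu^{2/3}C_0^{1/3}\,\ln\min\{w/T,\ K^{1/6}\}.$$

**Proof.** Appendix B reduces all three paradigms to Theorem 3 below. ∎

The saving first grows with the window, then levels off between $K^{1/3}$ and $K^{1/2}$, and then grows again until $K^{2/3}$. For $0<f\le1$, a window of $K^{1/2+f/6}$ collects asymptotically the fraction $f$ of the full saving. A window of any fixed number of refresh periods collects a vanishing fraction.

Push with $\mu=1$ is TCP acknowledgment with acknowledgment cost $K$. Its offline cost rate is therefore
$$
\sqrt{2\lambda K}-\Big(\frac\alpha6+o(1)\Big)(2\lambda K)^{1/6}\ln K .
$$

**The underlying lot-sizing problem:** Let $X_0,X_1,\dots$ be i.i.d. and nonnegative, with mean 1, variance $v^2>0$, and $\mathbb Ee^{sX_0}<\infty$ for some $s>0$. Let $L$ be a positive integer.

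A schedule is a set of nonnegative integers, called fetches, that contains 0. For a horizon $N$, cut the schedule by making $N$ its last point, so that $0=k_0<\dots<k_q=N$. The $i$th *cycle* $[k_{i-1},k_i)$ has length $\ell_i=L+x_i$. For $j$ in this cycle, let
$$
A(j)=j-k_{i-1}\quad(\text{rising case})\qquad\text{or}\qquad A(j)=k_i-1-j\quad(\text{falling case}).
$$
The cost is $qL^2/2+\sum_{j<N}A(j)X_j$. Put $\xi_j=1-X_j$. Since $L^2/2+\ell(\ell-1)/2=(L-\frac12)\ell+(\ell-L)^2/2$, the cost equals
$$
\big(L-\tfrac12\big)N-(Z-D),\qquad Z=\sum_{j<N}A(j)\xi_j,\quad D=\frac12\sum_i x_i^2.\tag{4}
$$

Let $\mathcal F_m$ be generated by $(X_j)_{j<m}$ and independent randomization. In a *$W$-policy*, the event that $k$ is a fetch belongs to $\mathcal F_{k+W}$. Let $g(L,W)$ be the supremum of $\liminf_N\mathbb E[Z-D]/N$ over $W$-policies.

**Theorem 3.** *In both the rising and falling cases, as $L\to\infty$:*

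*(i) if $W=L^{\gamma+o(1)}$ with $0<\gamma<2/3$, then $g\sim v\sqrt{(1-3\gamma/2)\,W\ln L}$;*

*(ii) if $L^{2/3}\ll W\ll L$, then $g\sim\chi\,v^{4/3}L^{1/3}$;*

*(iii) if $L\ll W\le\infty$, then $g\sim\alpha\,v^{4/3}L^{1/3}\ln\min\{W/L,\ L^{1/3}\}$.*

**Proof.** Part (iii) is proved in Appendix C, and parts (i) and (ii) in Appendix D. ∎

The intuition for the logarithm is as follows. Moving one fetch by $x$ periods costs about $x^2$ and changes $Z$ by a random amount of order $vL\sqrt{|x|}$. These balance at
$$
\delta=(vL)^{2/3},
$$
for a gain of order $\delta^2$. Bending a run of $n$ fetches by about $n\delta$ again gains order $\delta^2$ per fetch. Every scale $n$ thus contributes equally. This stops when the run outgrows the window, or when $n\delta$ reaches $L$, since shifting a periodic schedule by a whole period changes nothing.

## V. Combined Caching and the Genie

The combined scheme of [1] assigns each item to the better of push and pull. We now evaluate this scheme under lookahead.

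**Proposition 1.** *Let $s=2$ in regime (i) of Theorem 2, and $s=3/2$ in regimes (ii) and (iii). Then*
$$
\frac{\Gamma^{\rm push}}{\Gamma^{\rm pull}}\to\Big(\frac\mu\lambda\Big)^{1/s},\qquad 
(\Gamma^{\rm genie})^s\sim(\Gamma^{\rm push})^s+(\Gamma^{\rm pull})^s .
$$
*Pushing when $\mu>\lambda$ and pulling otherwise collects asymptotically the fraction $\big(\max\{\lambda,\mu\}/(\lambda+\mu)\big)^{1/s}\ge2^{-1/s}$ of the genie's saving.*

**Proof.** In each regime, the asymptotic saving depends on the paradigm only through the factor $\nu^{1/s}$. ∎

Without lookahead, (2) shows that the two savings simply add, and the combined scheme may collect only half of the genie's saving. With long windows it collects at least $2^{-2/3}\approx0.63$ of it.

Lookahead can also reverse the assignment. If $\lambda<\mu<2\lambda$ and $K$ is large, pull wins without lookahead, while push wins in all three regimes. In those regimes, either side alone also beats the causal genie of [1].

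## VI. Conclusion

We determined how advance knowledge of updates or requests changes the cost of keeping a cache fresh. Full lookahead moves the push–pull crossover to equal rates. It also raises the saving over periodic refreshing from a constant to order $K^{1/6}\ln K$, most of which comes from planning many refreshes jointly.

Theorem 2 is asymptotic, and the savings are of lower order than the total cost, as are those in (2). We have not determined the transition profiles at $w\asymp K^{1/3}$ and $w\asymp T$, and we know no closed form for $\alpha$.

## Appendix

### A. Proof of Theorem 1

Let $\Phi^\pi(H)$ be the least value of $\mathbb EJ_H$ under full lookahead. Clearly $C^\pi(\infty)\ge\limsup\Phi^\pi(H)/H$. Optimizing separately on blocks of length $H$, with a fetch between blocks, gives $C^\pi(\infty)\le(\Phi^\pi(H)+K)/H$. Hence $C^\pi(\infty)=\lim\Phi^\pi(H)/H$.

Reflect time by $t\mapsto H-t$ and exchange the names of the two streams. This preserves (1), since fetches at the endpoints are useless. It turns push at rates $(\lambda,\mu)$ into pull at rates $(\mu,\lambda)$, which proves the identity.

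It remains to show that, for $\mu>\lambda$, push is strictly cheaper at rates $(\lambda,\mu)$ than at rates $(\mu,\lambda)$. In the first system, let the database add independent dummy updates at rate $\mu-\lambda$. The merged stream $P$ on $[0,H]$ has rate $\mu$. Choose $F\subseteq P$ to minimize
$$
K|F|+\lambda\sum_{u\in P}\operatorname{wait}(u),
$$
where $\operatorname{wait}(u)$ is the time from $u$ to the first point of $F\cup\{H\}$ at or after $u$. Moving a fetch back to the latest update never increases the cost, so the expected minimum is the optimal cost of the second system.

In the first system, $F$ costs $K|F|+\mu\sum_{u\text{ real}}\operatorname{wait}(u)$ after averaging over requests. Given $P$, its points are real independently with probability $\lambda/\mu$. The two expected costs are therefore equal.

We now improve $F$. Whenever $f\in F$ is a dummy and its predecessor $u$ in $P$ is real, move the fetch from $f$ to $u$, merging the two if $u\in F$. No real update waits longer, and each move saves at least $\min\{K,\mu(f-u)\}$.

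Consider the points $f\in P$ whose preceding gap exceeds 1 and whose following gap within $[0,H]$ exceeds $K/\lambda$. Their expected number is $\Omega(H)$. Each belongs to $F$ by optimality. Given $P$, each is moved with probability $(\lambda/\mu)(1-\lambda/\mu)$. The expected saving is thus $\Omega(H)$. ∎

### B. Proof of Theorem 2

Let $e_1<e_2<\cdots$ be the update times for push and the genie, and the request times for pull. Put $e_0=0$. Let $\rho$ be the rate of this stream, and let $\rho'=\lambda\mu/\rho$.

For push and the genie, move every fetch back to the latest $e_k$. For pull, move it forward to the next $e_k$. Every interval $[u,r]$ that contained a fetch still contains one, so we may describe schedules by indices $k$. Define $X_j$ as follows.

| Paradigm | $X_j$ | Case | $v^2$ |
|---|---|---|---|
| push | $\lambda(e_{j+1}-e_j)$ | rising | $1$ |
| pull | $\mu(e_{j+1}-e_j)$ | falling | $1$ |
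| genie | $(\lambda/\mu)\,\#\{\text{requests in }(e_j,e_{j+1})\}$ | rising | $1+\lambda/\mu$ |

In the rising cases, a request in $(e_j,e_{j+1})$ has missed $A(j)$ updates. In the falling case, an update in that interval is missed by $A(j)$ requests. After averaging over any unobserved stream, the interval contributes $(\rho'/\rho)A(j)X_j$ to the cost. Also,
$$
K=\frac{\rho'}{\rho}\cdot\frac{(\rho T)^2}2,\qquad \rho'\rho T=C_0,\qquad \rho'v^2=\nu .
$$
So the cost per unit time is $\rho'$ times the lot-sizing cost per period with $L=\rho T$. To pass between horizons, compare time $H$ with $(1\pm\varepsilon')\rho H$ periods and let $\varepsilon'\to0$. The exceptional event is exponentially rare in $H$, and the costs have polynomially bounded second moments.

Next we compare windows. For $w=\infty$ take $W=\infty$. Otherwise fix $\varepsilon\in(0,1)$.

- For a policy with lookahead $w$, whether a fetch is moved to $e_k$ is determined by observations up to $e_{k+1}+w$. A $W$-policy with $W=\lceil(1+\varepsilon)\rho w\rceil$ can copy this decision unless $e_{k+W}<e_{k+1}+w$. For the genie, it samples the length and request times of each interval from their conditional law given $X_j$.
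- A policy with lookahead $w$ can copy, at time $e_k$, the decision of a $W$-policy with $W=\lfloor(1-\varepsilon)\rho w\rfloor$, unless $e_{k+W}>e_k+w$.

In either exceptional case, which the copying policy can detect, it fetches. Extra fetches do not raise the aging cost, and they cost $Ke^{-\Omega(w)}=o(1)$ per unit time. The optimal cost is monotone in the fetching cost, so (4) gives
$$
\rho' g\big(\lceil\rho T\rceil,\lfloor(1-\varepsilon)\rho w\rfloor\big)-O(1)\le\Gamma^\pi(w)\le\rho' g\big(\lfloor\rho T\rfloor,\lceil(1+\varepsilon)\rho w\rceil\big)+O(1).
$$
Apply Theorem 3 and let $\varepsilon\to0$. The constants follow from $\ln L\sim\frac12\ln K$, $\gamma=2\theta$, $\rho'^2v^2\rho=\lambda\mu\nu$ and $\rho'v^{4/3}(\rho T)^{1/3}=\nu^{2/3}C_0^{1/3}$. ∎

### C. Proof of Theorem 3(iii)

In this appendix and the next, $S(k)=\sum_{j<k}\xi_j$ and $\delta=(vL)^{2/3}$, so that $\delta^2/L=v^{4/3}L^{1/3}$. We fix $\eta\in(0,1/4)$ and take limits in the order $N\to\infty$, $L\to\infty$, $\eta\to0$. Implied constants may depend on $\eta$ and on the law of $X_0$. We use two classical results.

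- **KMT coupling [14].** The walk $S$ can be coupled with a Brownian motion $B$ so that $\mathbb E\max_{k\le m}|S(k)-vB(k)|=O(\ln m)$.
- **Sudakov–Fernique inequality with drift [15].** Let $(U_a)$ and $(V_a)$ be finite centered Gaussian families with $\mathbb E(U_a-U_b)^2\le\mathbb E(V_a-V_b)^2$ for all $a,b$. Then $\mathbb E\max(U_a+m_a)\le\mathbb E\max(V_a+m_a)$ for all constants $m_a$.

By Brownian scaling, for $a,c>0$,
$$
\max_h\Big[a\sum_i B_i(h_i)-c\,\mathcal D(h)\Big]\overset{d}{=}a^{4/3}c^{-1/3}\mathcal M_n.\tag{5}
$$

**Lemma 1.** *(a) As $n\to\infty$ through all integers, $\mathbb E\mathcal M_n\le(\alpha+o(1))\,n\ln n$.*

*(b) Fix $c\ge1$. As $n\to\infty$ through powers of two, the expected maximum of $\sum B_i(h_i)-c\,\mathcal D(h)$ over $h_0=h_n=0$ and $\|h\|_\infty\le n\ln n$ is at least $(c^{-1/3}\alpha-o(1))\,n\ln n$.*

**Proof.** Concatenating maximizers gives $\mathbb E\mathcal M_m\ge\lfloor m/n\rfloor\,\mathbb E\mathcal M_n$. For (a), take a power of two $m\in[n\ln n,2n\ln n]$ and use (3).

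For (b), the substitution $h\mapsto c^{-2/3}h$ reduces the claim to $c=1$. Since $\|h\|_\infty^2\le2n\mathcal D(h)$, (3) shows that $h^*$ meets the constraint with probability tending to 1. The constrained maximum is nonnegative, so (3) gives the claim. ∎

**Achievability.** Let $n$ be the largest power of two not exceeding $\min\{W/L,\ L^{1/3}/\ln^2L\}$. Then $\ln n\sim\ln\min\{W/L,L^{1/3}\}$. Fetch at every multiple of $nL$, and use the optimal schedule inside each block. This is a $W$-policy.

It suffices to bound $\mathbb E\max(Z-D)$ from below on one block. By reflection we may take the rising case, where summation by parts gives
$$
Z=\sum_i\ell_iS(k_i)-\sum_{k=1}^{nL}S(k).
$$
Replacing $S$ by $vB$ therefore changes the expected maximum by $O(nL\ln L)=o(n\delta^2)$. So assume $S=vB$.

For $h$ as in Lemma 1(b), put $k_i=iL+\lfloor\delta h_i\rfloor$. Since $\delta n\ln n=o(L)$, these points are increasing. For the same reason, the processes
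$$B_i(x)=\delta^{-1/2}\big(B(iL+\delta x)-B(iL)\big),\qquad |x|\le n\ln n,$$
are independent Brownian motions. We have
$$
Z=L\sum_{i=1}^{n-1}\big(S(k_i)-S(iL)\big)+\sum_{i=1}^n x_iS(k_i)+Z_0,
$$
where $Z_0$ is centered and does not depend on $h$. The following estimates are uniform in $h$.

- The first term is $\delta^2\sum B_i(h_i)$, up to a rounding error whose supremum has mean $O(nL\ln L)$.
- The second term is at least $-\eta D-n\max_{k\le nL}S(k)^2/(2\eta)$. By Doob's inequality, the last quantity has mean $O(n^2L)=o(n\delta^2)$.
- We have $D\le(1+\eta)\delta^2\mathcal D(h)+O(n)$.

Lemma 1(b) with $c=(1+\eta)^2$ now gives
$$
\mathbb E\max(Z-D)\ge\big((1+\eta)^{-2/3}\alpha-o(1)\big)\,\delta^2n\ln n .
$$
Dividing by $nL$ proves the lower bound.

**Converse.** An arbitrary schedule may drift by whole periods, so its fetches need not explore independent pieces of noise. The next lemma lets us compare it with independent Brownian motions anyway, without losing a constant factor.

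**Lemma 2.** *Let $k_0<\dots<k_q$ and $k'_0<\dots<k'_q$ be integer sequences with all gaps at most $M$. Let $A,A'$ be their weights, both rising or both falling, set to zero outside $[k_0,k_q)$ and $[k'_0,k'_q)$ respectively. Then*
$$
\sum_j\big(A(j)-A'(j)\big)^2\le M^2\sum_{i=0}^q|k_i-k_i'| .
$$

**Proof.** By reflection, take the rising case. Let $\iota(j)=\#\{i:k_i\le j\}$, and define $\iota'$ likewise. Both sequences are sorted, so $\sum_j|\iota(j)-\iota'(j)|=\sum_i|k_i-k'_i|$. We redistribute the left side of the claim so that each $j$ carries at most $M^2|\iota(j)-\iota'(j)|$.

If $\iota(j)=\iota'(j)$, then either $A(j)=A'(j)=0$ or $j$ lies in some $P_i=[k_i,k_{i+1})\cap[k'_i,k'_{i+1})$. Suppose $P_i\neq\emptyset$. Let $Q_i$ be the half-open interval between $k_i$ and $k'_i$, and let $d=|k_i-k'_i|$. On $P_i$ we have $|A-A'|=d$, and $|P_i|\le M-d$. Spread the contribution of $P_i$ evenly over $Q_i$. Each point of $Q_i$ receives at most $d(M-d)$.

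These intervals $Q_i$ are disjoint, since $Q_i$ lies to the left of $P_i$ and all later ones lie to its right. Take $j\in Q_i$ and assume, by symmetry, that $k_i<k'_i$. Then $\iota(j)=i+1$ and $\iota'(j)\le i$.

- If $\iota'(j)=i$, then $A(j)-A'(j)\le A(j)<d$. For $i\ge1$ we also have $A'(j)-A(j)=k_i-k'_{i-1}\le M-d$, while for $i=0$ we have $A'(j)=0$. So $j$ carries at most $\max\{d,M-d\}^2+d(M-d)\le M^2$.
- If $\iota'(j)\le i-1$, then $j$ carries at most $M^2+M^2/4\le2M^2$.

Every other $j$ with $\iota(j)\ne\iota'(j)$ carries at most $M^2$. ∎

Let $I=[0,nL)$. Let $\mathcal K$ be the finite set of integer sequences
$$k_0\le0<k_1<\dots<k_{q-1}<nL\le k_q$$
with gaps at most $3L$, where $q$ may vary. For such a sequence, put $Z_I=\sum_{j\in I}A(j)\xi_j$ and $D=\frac12\sum_{i=1}^q x_i^2$.

**Lemma 3.** *Fix $c>0$, and let $n\to\infty$ with $n\le\lceil L^{1/3}\rceil$. Uniformly in the integer $p$,*
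$$
\mathbb E\max_{\mathcal K}\Big[Z_I-cD-\frac{\eta}{8n}\operatorname{dist}(k_0,p+L\mathbb Z)^2\Big]\le\big(c^{-1/3}\alpha+o(1)\big)\,\delta^2n\ln n .
$$

**Proof.** *Step 1: Gaussian noise.* Let $\omega$ be the largest absolute sum of $\xi$ over a subinterval of $I$ of length at most $3L$. On each cycle, $A$ is nonnegative, monotone and at most the cycle length. Abel summation gives
$$
|Z_I|\le(n+6)L\,\omega.\tag{6}
$$
This holds for any real sequence in place of $\xi$. Apply it to the difference between $\xi$ and the Gaussian increments of the KMT coupling. At a cost of $O(nL\ln L)=o(n\delta^2)$, we may then assume that the $\xi_j$ are independent $N(0,v^2)$ variables.

*Step 2: nearly equal cycles.* Call a sequence *regular* if all $|x_i|\le L^{0.95}$. The sequence taken from $p+L\mathbb Z$ is regular and pays no penalty. An irregular sequence has $D\ge L^{1.9}/2$. By (6), discarding irregular sequences lowers the maximum by at most
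$$
\big(2(n+6)L\,\omega-cL^{1.9}/2\big)^+ .
$$
Here $(n+6)L=O(L^{4/3})$ and $1.9-4/3>1/2$. Also, $\omega$ is the largest absolute value among polynomially many Gaussians of variance $O(L)$. So this loss has mean $o(1)$.

*Step 3: a common indexing.* Let $z$ be the point of $p+L\mathbb Z$ in $(-5L,-4L]$, and put
$$n'=\lceil nL/(L-L^{0.95})\rceil+7\sim n.$$
A lattice point nearest to $k_0$ has the form $z+mL$ with $1\le m\le5$. Prepend $m$ cycles of length $L$. Then append cycles of length $L$ until there are exactly $n'$ cycles. Neither $Z_I$ nor $D$ changes. For the extended sequence put $y_i=k_i-z-iL$. The distance in the statement is now $|y_0|$.

*Step 4: comparison.* Write $y$ as the linear interpolation between $y_0$ and $y_{n'}$ plus a vector $\varphi$ that vanishes at both ends. Then
$$
D=\mathcal D(\varphi)+\frac{(y_{n'}-y_0)^2}{2n'} .
$$
Let $M=L+L^{0.95}$, and let $\Delta$ denote the difference between two regular sequences. Lemma 2 gives
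$$
\mathbb E(\Delta Z_I)^2\le v^2M^2\sum_i|\Delta y_i|\le v^2M^2\Big(\sum_i|\Delta\varphi_i|+n'|\Delta y_0|+n'|\Delta y_{n'}|\Big).
$$
The right side is the increment variance of the Gaussian family
$$
vM\Big(\sum_{i=1}^{n'-1}B_i(\varphi_i)+\sqrt{n'}\,B_0(y_0)+\sqrt{n'}\,B_{n'}(y_{n'})\Big).
$$
By Sudakov–Fernique, (5) and $n'\ge n$, the expected maximum over regular sequences is at most
$$
(vM)^{4/3}c^{-1/3}\,\mathbb E\mathcal M_{n'}+\mathbb E\sup_{a,b}\Big[vM\sqrt{n'}\big(B_0(a)+B_{n'}(b)\big)-\frac{c(b-a)^2}{2n'}-\frac{\eta a^2}{8n'}\Big].
$$
Rescale $a$ and $b$ by $n'(vM)^{2/3}$. The second term becomes $n'(vM)^{4/3}$ times a constant, which is finite because the quadratic form is positive definite. It is therefore $O(n\delta^2)$. Lemma 1(a) and $M\sim L$ finish the proof. ∎

Now take any $W$-policy. We first remove long cycles. Add a fetch at each multiple of $L$ that has no original fetch at distance less than $L$. Inserted one at a time, each such fetch, apart from at most one near $N$, saves at least $L$ times the sum of the $L$ adjacent $X_j$ on one side. This exceeds its price $L^2/2$ except with probability $e^{-\Omega(L)}$. At a loss of $o(1)$ per period, we obtain a $(W+L)$-policy whose cycles have length at most $3L$.

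Let $n=\min\{\lceil W/L\rceil+1,\ \lceil L^{1/3}\rceil\}$ and $I_t=[t,t+nL)$. Let $Z_t=\sum_{j\in I_t}A(j)\xi_j$, and let $D_t$ be the sum of $x_i^2/2$ over the cycles that meet $I_t$.

Each period lies in $nL$ of the intervals $I_t$, and each cycle meets at most $(n+3)L$ of them. Since $(1-\eta)(n+3)\le n$ for large $n$,
$$
nL\,\mathbb E[Z-D]\le\sum_{t=nL}^{N-nL}\mathbb E\big[Z_t-(1-2\eta)D_t-\eta D_{t-nL}\big]+O_L(1),\tag{7}
$$
where the boundary term does not grow with $N$.

Fix $t$, and let $\kappa$ be the last fetch at or before $t$. We claim that there is an $\mathcal F_t$-measurable integer $p$ such that
$$
D_{t-nL}\ge\frac{d^2}{8n}-O(n\delta^2),\qquad d=\operatorname{dist}(\kappa,p+L\mathbb Z).\tag{8}
$$

If $n=\lceil L^{1/3}\rceil$, take $p=0$. Then $d^2/n\le L^2/n=O(n\delta^2)$, so (8) holds.

Otherwise $nL\ge W+L$. Let $p$ be the last fetch at or before $t-nL$, which is $\mathcal F_t$-measurable. Suppose there are $m$ cycles between $p$ and $\kappa$. If $m=0$, then $d=0$. If $m\geq1$, these cycles all meet $I_{t-nL}$ and have total length at most $2nL$. Summing over them, we have $d\le|\sum x_i|$ and $D_{t-nL}\ge(\sum x_i)^2/(2m)$. This gives (8) when $m\le4n$. When $m>4n$, we have $|\sum x_i|\ge mL/2$, so $D_{t-nL}\ge mL^2/8\ge d^2$. The claim follows.

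The noise on $I_t$ is independent of $\mathcal F_t$. Condition on $\mathcal F_t$, and apply (8) and Lemma 3 with $c=1-2\eta$. Each summand in (7) is at most $\big((1-2\eta)^{-1/3}\alpha+o(1)\big)\delta^2n\ln n$. Dividing by $nLN$ proves the upper bound. ∎

### D. Proof of Theorem 3(i) and (ii)

In both parts, $W\le L/2$ for large $L$.

**A formula for the gain.** Put $Y_i=S(k_i+W)-S(k_i)$. In the rising case,
$$A(j)=j-\sum_i\ell_i\mathbf 1\{k_i\le j\}.$$
Extend this formula to $N\le j<N+W$, where it is deterministic. Since $\sum_i\ell_i\mathbf 1\{k_i\le j-W\}$ is $\mathcal F_j$-measurable, we get $\mathbb EZ=-\mathbb E\sum_i\ell_iY_i$.

The falling weight is $\ell_i-1$ minus the rising weight, and $\mathbb ES(N)=0$. Hence in both cases
$$
\mathbb E[Z-D]=\mathbb E\sum_{i=1}^q\big[\sigma LY_i+x_i\zeta_i-x_i^2/2\big].\tag{9}
$$
Here $\sigma=-1$ and $\zeta_i=-Y_i$ in the rising case. In the falling case, $\sigma=1$ and $\zeta_i=S(k_i+W)-S(k_{i-1})$.

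For part (ii), we replace $Y_i$ in the term $\sigma LY_i$ by $S(k_{i-1}+L)-S(k_i)$. This preserves (9). Indeed, the coefficient of $\xi_j$ in $\sum_i[S(k_i+W)-S(k_{i-1}+L)]$ is
$$\#\{i:k_{i-1}\le j-L\}-\#\{i:k_i\le j-W\},$$
which is $\mathcal F_j$-measurable.

Write $Y(k,x)$ and $\zeta(k,x)$ for these quantities on a cycle that starts at $k$ and has length $L+x\ge1$. Up to sign, each is a sum of at most $m=2L+x$ consecutive $\xi_j$. For each $k$,
$$
\sum_x\mathbb E\Big(|x\zeta(k,x)|-\frac{\eta x^2}2-L\ln^3L\Big)^+ +\sum_{|x|>L/2}\mathbb E\Big(L|Y(k,x)|-\frac{x^2}4\Big)^+=o(1).\tag{10}
$$
To see this, note that for large $L$ each bracket is nonpositive when the relevant sum has absolute value at most $\sqrt m\ln m$. By Bernstein's inequality, the complementary event contributes $O(m^{-3})$. Summing (10) over all $k<N$ costs $o(1)$ per period, whatever the policy.

**Converse.** Let
$$
V_k=\max_{|x|\le L/2}\big[\sigma LY(k,x)-(1-2\eta)x^2/2\big]^+,\qquad b=\mathbb EV_0+L\ln^3L .
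$$
The variable $V_k$ depends only on the $\xi_j$ with $j\ge k+L/2$. It is therefore independent of whether $k$ is a fetch. By (9) and (10),
$$
\mathbb E[Z-D]\le\mathbb E\sum_i\big(b-\eta x_i^2/2\big)+o(1)N .
$$
The estimates below show that $b=o(L^2)$. For large $L$, this implies $b-\eta x^2/2\le(1+\eta)\,b\,(L+x)/L$ for all $x$. Summing over cycles gives
$$
g\le(1+\eta)\,b/L+o(1).\tag{11}
$$
In estimating $\mathbb EV_0$, the KMT coupling lets us replace $S$ by $vB$ at a cost of $O(L\ln L)$.

In part (ii), Brownian scaling gives $\mathbb EV_0\le(1-2\eta)^{-1/3}\chi\delta^2+O(L\ln L)$. With (11), this is the required bound.

In part (i), put
$$
d=L^{1/2}W^{1/4},\qquad y=v\sqrt{2W\ln(d/W)}\sim v\sqrt{(1-3\gamma/2)\,W\ln L}.
$$
Values $|x|>d\ln L$ pay a penalty of at least $L\sqrt W\ln^2L/4$. They contribute $o(1)$ to $\mathbb EV_0$, by the Gaussian tail bound.

Round every other $x$ to a multiple of $\lceil W/\ln^2L\rceil$. This changes $Y(0,x)$ by a Gaussian of variance $O(W/\ln^2L)$, so the largest change has mean $o(\sqrt W)$. There remain $(d/W)^{1+o(1)}$ Gaussians of variance $v^2W$. The positive part of their maximum has mean at most $(1+o(1))y$. Thus $b\le(1+o(1))Ly$, and (11) gives the required bound.

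**Achievability in (i).** After a fetch at $k$, examine $x=0,W,\dots,\lfloor d/W\rfloor W$ in order. Fetch at $k+L+x$ for the first $x$ with $\sigma Y(k,x)\ge(1-\eta)y$, or for the last $x$ if none qualifies. This is a $W$-policy.

The tested variables are independent of each other and of $\mathcal F_{k+W}$. By Cramér's moderate deviation theorem, each passes with probability $(d/W)^{-(1-\eta)^2+o(1)}$. So a test before the last one succeeds with probability $1-o(1)$. If none does, the last variable has conditional mean zero.

Hence $\sigma LY_i$ has conditional mean at least $(1-\eta-o(1))Ly$. Also $x_i^2\le d^2=o(Ly)$, and every cycle has length $(1+o(1))L$. The single cycle cut at $N$ is negligible as $N\to\infty$. Now (9) and (10) give $g\ge(1-\eta-o(1))y$.

**Achievability in (ii).** After a fetch at $k$, fetch at $k+L+x$, where the integer $x$ maximizes
$$\sigma LY(k,x)-(1+\eta)x^2/2\qquad\text{over }|x|\le W/2.$$
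All the data needed are visible at the earliest candidate, so this is a $W$-policy. These data are also independent of $\mathcal F_{k+W}$.

Since $W/\delta\to\infty$, the KMT coupling, scaling and monotone convergence show that the expected maximum is $\big((1+\eta)^{-1/3}\chi+o(1)\big)\delta^2$. Restricting $x$ to integers costs only $O(L\ln L)$. Every cycle again has length $(1+o(1))L$, so (9) and (10) give $g\ge\big((1+\eta)^{-1/3}\chi-o(1)\big)\delta^2/L$. ∎
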